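# WEAK BUT NOT STRONG POINTWISE CONSISTENCY OF THE CROSS VALIDATORY REGRESSION ESTIMATE FOR A COMPACT WINDOW

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\hat r_n$ be the kernel estimate of $r(\cdot)=E(Y|X=\cdot)$, with the bandwidth chosen by cross validation on a compact interval $A$, within one of the usual shrinking ranges. Suppose that $Y$ and the density $f$ of $X$ are bounded, that $f$ and $r$ are continuous near $A$, that $f>0$ on $A$, and that the law of $(X+t,Y)$ is Hölder continuous in $t$ for the total variation distance. We prove weak consistency at every point of $A$ for every bounded, nonnegative, compactly supported kernel.

"Weak" cannot be replaced by "strong". We construct one compact window such that, in every such model with $Y\in\{0,1\}$ and $0<r<1$, and at every $x\in A$, the sequence $\hat r_n(x)$ diverges almost surely. For the same window, minimization over all $h>0$ destroys even weak consistency in a smooth model. The $L_1$ modulus of continuity of the window is $O((\log 1/t)^{-\gamma})$ for every $\gamma<1$. No such example exists with $\gamma>1$ for the shrinking ranges.

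**Key words and phrases:** Cross validation, nonparametric regression, window estimate, pointwise consistency, almost sure divergence, Kronecker's theorem.

**Classification:** 62G08, 62G20

---

## 1. Introduction

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of an $\mathbb R^2$ valued vector $(X,Y)$, and let $r$ be the regression of $Y$ on $X$. By a *kernel* we mean a bounded Borel function $K\ge0$ which vanishes outside $[-\frac12,\frac12]$ and has a positive integral. With $0/0=0$, the kernel estimate is

$$r_n(x;h)=\sum_{j=1}^nY_jK\Big(\frac{x-X_j}h\Big)\Big/\sum_{j=1}^nK\Big(\frac{x-X_j}h\Big).\tag{1.1}$$

When $K=1_W$ for a symmetric set $W$, this is the average of the $Y_j$ with $X_j\in x+hW$, and we call $W$ the *window*.

Fix a compact interval $A$ of positive length. Let $r_{n,i}$ be (1.1) computed without the $i$-th observation, and put

$$\alpha_n(h)=n^{-1}\sum_{i=1}^n\big(Y_i-r_{n,i}(X_i;h)\big)^2\,1_A(X_i).\tag{1.2}$$

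This criterion uses the sample only through

$$D_n=\big(X_i-X_1,\;Y_i,\;1_A(X_i)\big)_{i\le n}.\tag{1.3}$$

Given a range $H_n\subset(0,\infty)$, a *cross validatory bandwidth* $\hat h_n$ is any universally measurable function of $D_n$, with values in $H_n$, which minimizes $\alpha_n$ on $H_n$ whenever the minimum is attained. Such functions exist by the measurable selection theorem. For a window the minimum is always attained, since $\alpha_n$ takes finitely many values. The *cross validatory estimate* is

$$\hat r_n(x)=r_n(x;\hat h_n).\tag{1.4}$$

All our statements hold for every such choice of $\hat h_n$. We ask which modes of pointwise convergence (1.4) retains when no regularity is imposed on $K$.

## 2. Discussion and results

Collomb, Sarda and Vieu (1985) proved that $\hat r_n(x)\to r(x)$ in probability at every $x\in A$. They considered smooth models, the window $[-\frac12,\frac12]$, and the range $[\zeta n^{-1/5},\lambda n^{-1/5}]$ of Hall (1984). Their tool is a lemma of Collomb (1979) which requires $K(u/h)$ to be monotone in $h$. They observe that this lemma is also valid for almost sure convergence.

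Related work also restricts the kernel. The optimality theorem of Härdle and Marron (1985) assumes Hölder continuity. The pointwise theorems of Devroye and Penrod (1984) on automatic density estimates assume Riemann integrability. Einmahl and Mason (2005) obtain almost sure convergence uniformly in the bandwidth, and hence for (1.4), under an entropy condition satisfied by kernels of bounded variation.

With nonrandom bandwidths no such regularity is needed. For instance, Devroye (1981) allows any kernel lying between positive multiples of the indicators of two centred balls. We show that under cross validation regularity can be dropped for convergence in probability, but not for almost sure convergence.

We call the ranges $H_n=[h_n',h_n'']$ *admissible* if, for some $\kappa\in(0,1)$,

$$h_n''\to0,\qquad \liminf h_n''/h_n'>1,\qquad nh_n'\ge n^\kappa\ \text{ for large } n.\tag{2.1}$$

The ranges of Hall and of Härdle and Marron are admissible. We use two conditions on the distribution.

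**(H)** $Y$ is bounded, $X$ has a bounded density $f$, the functions $f$ and $r$ are continuous on a neighbourhood of $A$, and $f>0$ on $A$.

**(T)** For some $\beta\in(0,1]$, the total variation distance between the laws of $(X+t,Y)$ and $(X,Y)$ is $O(|t|^\beta)$.

Condition (T) does not follow from the assumptions of Collomb, Sarda and Vieu. It holds if $Y\in\{0,1\}$ and $f$, $fr$ have bounded variation. It also holds if $r$ is Lipschitz and $X$, $Y-r(X)$ are independent with densities of bounded variation.

**Theorem 1.** *Under (H) and (T), for every kernel and all admissible ranges,*

$$\forall x\in A,\qquad \hat r_n(x)\to r(x)\quad\text{in probability}.$$

The next theorem is our main result. We write $|\cdot|$ for the Lebesgue measure of a set.

**Theorem 2.** *For every $\varepsilon>0$ there is a compact symmetric set $W\subset[-\frac12,\frac12]$, containing a neighbourhood of $0$, with $|W|>1-\varepsilon$ and*

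$$|W\,\triangle\,(W+t)|=O\Big(\frac{(\log\log 1/t)^2}{\log 1/t}\Big)\quad\text{as } t\downarrow0,\tag{2.2}$$

*such that the kernel $K=1_W$ has the following properties.*

*(a) Take any $A$, any admissible ranges, and any distribution satisfying (H) and (T), with $Y\in\{0,1\}$ and $0<r<1$ on $A$. Then*

$$\forall x\in A,\qquad \liminf_{n\to\infty}\hat r_n(x)\le r(x)-\tfrac13\,r(x)(1-r(x))\quad\text{almost surely}.\tag{2.3}$$

*Moreover, $\sup_A|\hat r_n-r|$ does not tend to $0$ in probability.*

*(b) Let $X$ be uniform on $[0,1]$, $A=[\frac14,\frac34]$, $Y\in\{0,1\}$, and let $r$ be any Lipschitz function with values in $[\frac13,\frac23]$. If $H_n=(0,\infty)$, then*

$$\forall x\in A,\qquad P\big(|\hat r_n(x)-EY|>\varepsilon\big)\to0.\tag{2.4}$$

In case (a), Theorem 1 gives a subsequence converging almost surely to $r(x)$, so $\hat r_n(x)$ almost surely has no limit. The selection of the bandwidth is responsible: for nonrandom $h_n\in H_n$, Bernstein's inequality gives complete convergence with the same window.

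In case (b), take $r(x)=\frac13+\frac43x(1-x)$ and $\varepsilon<1/36$. Then $r-EY\ge1/36$ on $A$, and weak consistency fails at every point of $A$.

The last theorem shows that the power of the logarithm in (2.2) cannot be increased.

**Theorem 3.** *Suppose that (H) holds, that the ranges are admissible, and that for some $\gamma>1$*

$$\int|K(u+t)-K(u)|\,du=O\big((\log1/t)^{-\gamma}\big)\quad\text{as }t\downarrow0.\tag{2.5}$$

*Then $\hat r_n(x)\to r(x)$ almost surely, for almost every $x\in A$.*

We do not decide the case $\gamma=1$.

**Remark on the range of bandwidths.** The abstract of Collomb, Sarda and Vieu defines the bandwidth by minimization over all $h>0$, whereas their theorem uses Hall's range. Theorems 1 and 2(b) show that, for general windows, one definition can be consistent and the other inconsistent. Our example does not concern the interval window itself.

**Remark on the method.** One frequency parameter suffices to fit arbitrary binary labels, as in the familiar example $\operatorname{sign}\sin(\xi x)$ (Vapnik, 1995). We use this idea through Kronecker's theorem, in a quantitative form obtained from the proof of Bohr and Jessen (1932). It shows that bad bandwidths exist.

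The main work is to prove that *every* minimizer of (1.2) is bad, and that its errors reach a *prescribed* point. Our window has periodic holes. Minimizing (1.2) forces the two labels into opposite phases of the period, and the estimate is then wrong on a thin periodic set. This set has small measure, in agreement with Theorem 1, but it moves as observations are added.

## 3. Proofs

The letters $C,c$ denote positive constants, which may depend on the model and the kernel. We write $\|v\|$ for the distance from $v$ to $\mathbb Z$, and "w.h.p." for "with probability tending to one". The density $f$ is always bounded.

### 3.1. Preliminary results

Fix a large constant $B$. For $|g|\le1$ put

$$S(\varphi,g;x,h)=(nh)^{-1}\sum_{j=1}^ng(Y_j)\,\varphi\big((x-X_j)/h\big),$$

and let $\bar S$ be its expectation for fixed $(x,h)$. We omit $g$ when $g=1$.

**Lemma 1.** *Let $\varphi$ be bounded by $1$, vanish outside $[-1,1]$, and have Lipschitz constant at most $e^s$, where $s\ge\log n$. For $1/n\le\rho\le1$ and $h_*\ge1/n$,*

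$$P\Big(\sup_{|x|\le B,\ h_*\le h\le B}|S-\bar S|>\rho\Big)\le\exp(Cs-c\rho^2nh_*).$$

*Proof.* Both $S$ and $\bar S$ are Lipschitz in $(x,h)$ with constant $Cn^2e^s$. It therefore suffices to consider deviations $\rho/2$ on a grid of $e^{Cs}$ points. Each summand is bounded by $1$ and has variance at most $Ch$, so Bernstein's inequality applies. ∎

The indicator of any interval can be enclosed between two trapezoidal functions at $L_1$ distance $O((\log n)^{-2})$, taken from a family of size $O((\log n)^4)$. Lemma 1 and the Borel–Cantelli lemma thus give, for fixed $g\geq 0$ and almost surely,

$$\sup|S(1_I,g;x,h)-\bar S(1_I,g;x,h)|=O\big((\log n)^{-2}\big).\tag{3.1}$$

The supremum is over all intervals $I\subset[-\frac12,\frac12]$, all $|x|\le B$ and all $h\in[n^{\kappa-1},B]$.

**Lemma 2.** *Under (T), for $|x-y|\le1$, the laws of $(D_n,(x-X_j)_{j\le n})$ and $(D_n,(y-X_j)_{j\le n})$ are at total variation distance at most $Cn|x-y|^\beta$.*

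*Proof.* Add $t=x-y$ to every $X_j$. This changes the law of the sample by at most $Cn|t|^\beta$ and turns $x-X_j$ into $y-X_j$. It leaves $D_n$ unchanged unless some $X_j$ is within $|t|$ of an endpoint of $A$, an event of probability at most $Cn|t|$. ∎

Since $D_n$ determines $D_1,\dots,D_n$, the same bound holds for the laws of $(\hat r_p(x))_{p\le n}$ and $(\hat r_p(y))_{p\le n}$.

**Lemma 3.** *Assume (T). Let $K$ be a kernel and let $\tilde h_n\in[n^{\kappa-1},B]$ be a measurable function of $D_n$. Then, for every $x\in A$,*

$$S(K,g;x,\tilde h_n)-\bar S(K,g;x,\tilde h_n)\to0\quad\text{in probability}.$$

*Proof.* We may assume $K\le1$. Given $\rho\in(0,1)$, take a Lipschitz kernel $L\le1$ such that $\psi=|K-L|$ has integral at most $\rho$. The assertion holds for $L$ by Lemma 1, and $\bar S(\psi;x,h)\le C\rho$. It remains to bound $S(\psi;x,\tilde h_n)$.

Put $\tau=n^{-2/\beta}$ and $\psi_v(u)=v^{-1}\int_0^v\psi(u-w)\,dw$. For $h\in[h_*,2h_*]$,

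$$\tau^{-1}\int_{x-\tau}^xS(\psi;y,h)\,dy=S(\psi_{\tau/h};x,h)\le2S(\psi_{\tau/h_*};x,h).$$

The function $\psi_{\tau/h_*}$ has integral at most $\rho$ and Lipschitz constant at most $B/\tau$. Apply Lemma 1 to $O(\log n)$ dyadic values of $h_*$. It follows that w.h.p. the left side is at most $C\rho$ for all $h\in[n^{\kappa-1},B]$. By Markov's inequality,

$$\tau^{-1}\int_{x-\tau}^xP\big(S(\psi;y,\tilde h_n)>\sqrt\rho\big)\,dy\le C\sqrt\rho+o(1).$$

By Lemma 2, the integrand differs from its value at $y=x$ by at most $C/n$. Let $n\to\infty$ and then $\rho\to0$. ∎

**Lemma 4.** *Almost surely, the following holds for all large $N$. For all real $\theta_1,\dots,\theta_N$, every interval $J$ of length $N^{13N}$ contains a number $\xi$ such that $\|\xi X_j-\theta_j\|\le N^{-5/2}$ for all $j\le N$.*

*Proof.* Let $Q=N^6$. Outside an event of probability at most $C(2Q+1)^N(3Q)^{-N}$, which is summable in $N$,

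$$\Big|\sum_jp_jX_j\Big|\ge(3Q)^{-N}\quad\text{for all nonzero }p\in\{-Q,\dots,Q\}^N.$$

Let $\Phi(v)=\sum_{|p|<Q}(1-|p|/Q)e^{2\pi ipv}\ge0$ be Fejér's kernel, and put

$$R(v_1,\dots,v_N)=\Big(\frac1N\sum_j\cos2\pi v_j-1+\frac2Q\Big)\prod_j\Phi(v_j).$$

This trigonometric polynomial has degree at most $Q$ in each variable. Its constant coefficient is $1/Q$, and the moduli of its coefficients add up to at most $2Q^N$. With $v_j=\xi X_j-\theta_j$, we obtain for large $N$

$$\int_JR\,d\xi\ge|J|/Q-Q^N(3Q)^N>0.$$

Hence $\sum_j(1-\cos2\pi v_j)<2N/Q$ for some $\xi\in J$. Conclude with the inequality $1-\cos2\pi v\ge8\|v\|^2$. ∎

### 3.2. Proof of Theorem 1

We may assume $|Y|\le1$. Apply Lemma 3 to $\hat h_n$, with $g=1$ and with $g(Y)=Y$. Since $\hat h_n\le h_n''\to0$, the two quantities $\bar S$ tend to $f(x)\int K>0$ and $r(x)f(x)\int K$ respectively. Take the quotient. ∎

### 3.3. Construction of the window

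Let $a=10^{-9}$ and $\eta=a\min(a,\varepsilon)$. Starting from an integer $N_1$, define

$$\Lambda_k=4N_k^{15N_k},\qquad N_{k+1}=2^{\Lambda_k},\qquad \delta_k=\frac{\log N_k}{N_k},\qquad \ell_k=\frac1{20\log_2N_k}.$$

We take $N_1\ge100$ so large that $4\delta_1\le\eta$. Put

$$F=\{a\le|u|\le\tfrac14\},\qquad F_k=\{a\le|u|\le\tfrac14+2\ell_k\},\qquad E_k=\{\tfrac14+\ell_k<|u|<\tfrac14+2\ell_k\}.$$

The holes of level $k$ form the set

$$U_k=\{u\in F:\|\Lambda_ku-\tfrac12\|\le\delta_k\}\ \cup\ \{u\in F_k:\|\Lambda_ku-\tfrac12\|\le N_k^{-2}\}.$$

Finally, let

$$W_0=[-\tfrac12,\tfrac12],\qquad W_k=\overline{W_{k-1}\setminus U_k},\qquad W=\bigcap_kW_k,\qquad V_k=W_{k-1}\setminus\operatorname{int}F_k.$$

The set $W$ is compact and symmetric. It contains $[-a,a]$ and $W_0\setminus\bigcup U_k$, and it is disjoint from the interior of each $U_k$. Since $|U_k|\le2\delta_k$ and $\delta_{k+1}\le\delta_k/2$, we have $|W|\ge1-\eta$.

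If $l<k$ and $\frac14\le|u|\le\frac14+3\ell_k$, then $\|\Lambda_lu\|\le3/20$. All such $u$ therefore belong to $W_{k-1}$. Together with $2\ell_{k+1}\le\ell_k$, this gives two properties.

**(W1)** $V_k\subset W\subset W_{k-1}$. Each of $V_k$ and $W_{k-1}$ is a union of $O(\log N_k)$ nondegenerate closed intervals.

**(W2)** $E_k$ is disjoint from $V_k$ and from every $U_l$ with $l\ne k$. Hence $u\in E_k\setminus W$ implies $\|\Lambda_ku-\frac12\|\le N_k^{-2}$.

*Proof of (2.2).* Since $U_k$ consists of $O(\Lambda_k)$ intervals,

$$|W\triangle(W+t)|\le2t+C\sum_k\min(\delta_k,\Lambda_kt).$$

The terms with $\Lambda_k\le t^{-1/2}$ contribute $O(\sqrt t)$. The others contribute $O(\delta_k)$, where $k$ is the first index with $\Lambda_k>t^{-1/2}$. As $\delta_k\le C(\log\log\Lambda_k)^2/\log\Lambda_k$, (2.2) follows. ∎

In the rest of the proof of Theorem 2 we call $Y_j\in\{0,1\}$ the *label* of $X_j$, and we write $u_{ij}=(X_i-X_j)/h$.

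**Lemma 5.** *Almost surely, the following holds for all large $k$. Every interval $I\subset(0,4]$ of length at least $N_k^{-N_k}$ contains an $h$ such that, for all $i,j\le N_k$,*

$$1_W(u_{ij})=\begin{cases}1_{W_{k-1}}(u_{ij})&\text{if }Y_i=Y_j,\\ 1_{V_k}(u_{ij})&\text{if }Y_i\ne Y_j.\end{cases}\tag{3.2}$$

*Proof.* Only pairs with $|X_i-X_j|\le2$ matter. As $h$ runs over $I$, the number $v=1/h$ covers an interval of length $N_k^{-N_k}/16$. By Lemma 4, the middle third of this interval contains a $v$ with $\|\Lambda_kvX_j-Y_j/2\|\le N_k^{-5/2}$ for all $j\le N_k$. Let $J_k$ be the closed interval of length $N_k^{-3}/\Lambda_k$ centred at $v$. For $1/h\in J_k$, all the pairs considered satisfy

$$\|\Lambda_ku_{ij}-(Y_i-Y_j)/2\|<N_k^{-2}.$$

Since $|J_k|\ge N_{k+1}^{-N_{k+1}}$, we may repeat the argument inside $J_k$ at level $k+1$, with all the targets $\theta_j$ equal to $0$, and continue in this way. At a common point of the resulting nested intervals we also have $\|\Lambda_lu_{ij}\|<N_l^{-2}$ for all $l>k$.

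Thus a pair with equal labels avoids every $U_l$, $l\ge k$. A pair with different labels and $u_{ij}\in\operatorname{int}F_k$ has $u_{ij}\in\operatorname{int}U_k$. With (W1), this proves (3.2). ∎

### 3.4. Proof of Theorem 2(a)

We let $k\to\infty$ and drop the index $k$ from $N,\Lambda,\delta,\ell$. Steps 1 to 3 hold w.h.p., simultaneously for all $n\in[N/2,N]$.

Since $\ell$ is of order $1/\log n$, (3.1) shows that w.h.p., for all these $n$ and all $h\in H_n$,

$$\text{every subinterval of $A$ of length $h\ell/2$ contains both labels.}\tag{3.3}$$

**Step 1: the minimum of the criterion.** For $X_i\in A$, count the indices $j\ne i$, $j\le n$, with $u_{ij}\in W$. Let $d_i$ of them have a label different from $Y_i$, and $e_i$ the same label. By (3.3), the part $[-a,a]$ of the window already contributes to both counts. We have

$$\alpha_n(h)=n^{-1}\sum_{X_i\in A}\Big(\frac{d_i}{d_i+e_i}\Big)^2.$$

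Let $\underline\alpha_n(h)$ be the same expression with $1_W(u_{ij})$ replaced by the right side of (3.2). By (W1), this replacement cannot increase $d_i$ or decrease $e_i$. Hence $\underline\alpha_n\le\alpha_n$, with strict inequality as soon as one $d_i$ decreases.

The function $\underline\alpha_n$ is a step function. It can jump only at the numbers $|X_i-X_j|/w$, where $i<j$ and $w$ is a positive endpoint of $W_{k-1}$ or $V_k$. W.h.p. these numbers, together with $h_n'$ and $h_n''$, are at mutual distances greater than $N^{-N}$. Indeed, there are polynomially many conditions in $N$. Since $f$ is bounded, each fails with probability $O(N^{-N})$, except those comparing two endpoints $w,w'$ for the same pair $(i,j)$. Those fail with probability $O(N^{-N}/|w-w'|)$.

We do not need the conditions of this last kind when $|w-w'|<N^{-N/2}$, because that case does not occur for large $k$. To see this, note that all endpoints other than $\frac14+2\ell_k$ are fixed once levels $1,\dots,k-1$ are fixed, and that $\frac14+2\ell_k$ is at distance at least $\ell_k$ from them. To make the separation explicit, we round each $\delta_l$ up to a multiple of $1/N_l$, that is, **we read $\log N_l$ as $\lceil\log N_l\rceil$ in the definition of $\delta_l$, and take $N_1$ to be a power of $2$.** This affects none of the estimates of §3.3. All the endpoints are then rational, with a common denominator bounded by a fixed power of $\log N$, so distinct endpoints are at distance at least $1/N$.

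Thus only one pair is involved at each jump. Since $W_{k-1}$ and $V_k$ are closed and have no isolated points, the value of $\underline\alpha_n$ at a jump equals its value on one side. The minimum of $\underline\alpha_n$ on $H_n$ is therefore attained on an interval of length at least $N^{-N}$. By Lemma 5, $\alpha_n=\underline\alpha_n$ at some point of this interval.

Consequently $\alpha_n(\hat h_n)=\min_{H_n}\underline\alpha_n\le\underline\alpha_n(\hat h_n)$, and no $d_i$ can decrease at $h=\hat h_n$:

$$X_i\in A,\quad Y_i\ne Y_j,\quad u_{ij}\notin V_k\quad\Longrightarrow\quad u_{ij}\notin W.\tag{3.4}$$

**Step 2: alignment of the labels.** Put $h=\hat h_n$ and $\xi_n=\Lambda/h$. Consider the graph whose vertices are the $X_j$, $j\le n$, within $h/4$ of $A$. Join two vertices if at least one lies in $A$, their labels differ, and $u_{ij}\in E_k$.

This graph is connected. For each vertex $X_j$, one of the two intervals forming $X_j+hE_k$ lies in $A$. By (3.3), $X_j$ has a neighbour in $A$, of the other label. Next, two consecutive points of $A$ with the same label are at distance at most $h\ell/2$. On a suitable side, their intervals overlap inside $A$ over a length at least $h\ell/2$, so these points have a common neighbour. This proves connectedness.

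By (3.4) and (W2), the quantity $\xi_nX_j-Y_j/2$ changes along an edge by at most $N^{-2}$ modulo $1$. It thus differs by at most $1/N$ between any two vertices. If $\theta_n$ is its value at the vertex of least index, then

$$\|\xi_nX_j-Y_j/2-\theta_n\|\le1/N\quad\text{whenever } j\le n,\ \operatorname{dist}(X_j,A)\le\hat h_n/4.\tag{3.5}$$

**Step 3: the points where the estimate is wrong.** Let $Z$ be the set of $y$ such that $(y-X_j)/\hat h_n\in\bigcup_{l>k}U_l$ for some $n\in[N/2,N]$ and $j\le n$. Then $|Z|\le4N^2\delta_{k+1}$, which is smaller than any negative power of $N$ for large $k$. Suppose that

$$y\in A\setminus Z,\qquad\|\xi_ny-\theta_n\|<\delta/2,\tag{3.6}$$

and put $u_j=(y-X_j)/\hat h_n$. By (3.5), $|u_j|\le\frac14$ implies $\|\Lambda u_j+Y_j/2\|<\delta$. Therefore:

- if $Y_j=1$ and $u_j\in\operatorname{int}F$, then $u_j\notin W$;
- if $Y_j=0$ and $u_j\in W_{k-1}\setminus(F_k\setminus F)$, then $u_j\in W$.

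By (3.1), (W1) and continuity, the numbers of labels $1$ and $0$ in $y+\hat h_nW$, divided by $n\hat h_nf(y)$, are respectively

$$\text{at most }\ (\tfrac12+2a)\,r(y)+o(1)\qquad\text{and at least }\ (1-\eta)(1-r(y))-o(1).$$

Since $(\frac12+2a)/(1-\eta)<\frac23$, we obtain, uniformly under (3.6),

$$\hat r_n(y)\le\frac{2r(y)}{3-r(y)}+o(1)\le r(y)-\tfrac13r(y)(1-r(y))+o(1).\tag{3.7}$$

The set (3.6) has measure $(1+o(1))\delta|A|$, so it is not empty. Taking $n=N$ proves the assertion on $\sup_A|\hat r_n-r|$.

**Step 4: the frequencies $\xi_n$ have no small linear relation.** Put $\tau=N^{-2/\beta}$ and $b=14+2/\beta$, and fix an integer $\nu>b+2$. Let $\mathcal N$ be the set of $n\in[N/2,N]$ such that $X_n\in A$ and $\sum_{j\le n}1_A(X_j)$ is a multiple of $\nu$. W.h.p. $\mathcal N$ has at least $cN$ elements. We claim that w.h.p., for all $n<n'$ in $\mathcal N$,

$$|p\xi_n+q\xi_{n'}|>N^4/\tau\quad\text{for all integers } |p|,|q|\le N^4,\ (p,q)\ne(0,0).\tag{3.8}$$

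The case $q=0$ is clear, since $\xi_n\ge\Lambda$. Condition on all the indicators $1_A(X_j)$, which fixes $\mathcal N$. Then fix $n<n'$ in $\mathcal N$ and condition also on the first $n$ observations, which fixes $\xi_n$.

If (3.8) fails with $q\ne0$, then $\xi_{n'}$ lies in one of at most $9N^8$ fixed intervals of length $2N^4/\tau$. It is therefore within $1/N$ of one of at most $N^b$ fixed numbers $\xi\ge1$. If (3.5) holds at time $n'$, this $\xi$ satisfies

$$\|2\xi(X_j-X_n)\|\le C/N\quad\text{for all }j\in(n,n']\text{ with }X_j\in A.$$

There are at least $\nu$ such $X_j$. They are conditionally independent, with a bounded density on $A$. For each $\xi$, the last display thus has probability at most $(C/N)^\nu$. Summing over $\xi,n,n'$ gives $O(N^{b+2-\nu})=o(1)$, which proves the claim.

**Step 5: the error reaches a prescribed point.** Fix $x\in A$ and an interval $J\subset A$ of length $\tau$ containing $x$. The periodic function

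$$T(v)=(2/\delta)\,(1-2\|v\|/\delta)_+$$

has mean $1$. Its Fourier coefficients $\big(\sin(\pi p\delta/2)/(\pi p\delta/2)\big)^2$ are nonnegative and add up to $2/\delta\le N$. Those with $|p|>N^4$ add up to $O(N^{-2})$.

Fix a sample for which the preceding steps hold. Put $T_n(y)=T(\xi_ny-\theta_n)$, and let $E_J$ denote the average over $y\in J$. Expanding in Fourier series and using (3.8), we find for distinct $n,n'\in\mathcal N$

$$E_JT_n=1+O(1/N),\qquad E_JT_nT_{n'}=1+O(1/N),\qquad E_JT_n^2\le C/\delta.$$

The average of the $T_n$ over $\mathcal N$ thus has mean $1+o(1)$ and variance $O(1/(N\delta))=o(1)$ on $J$. By Chebyshev's inequality it is positive outside a fraction $o(1)$ of $J$. Also $|Z|=o(\tau)$. Hence, outside a fraction $o(1)$ of $J$, each $y$ satisfies (3.6) for some $n\in\mathcal N$.

Let $z>r(x)-\frac13r(x)(1-r(x))$. By (3.7) and Fubini's theorem,

$$\tau^{-1}\int_JP\Big(\min_{N/2\le n\le N}\hat r_n(y)\le z\Big)\,dy\to1.$$

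By Lemma 2, the integrand differs from its value at $y=x$ by at most $C/N$. So the events $\{\min_{N_k/2\le n\le N_k}\hat r_n(x)\le z\}$ have probabilities tending to $1$, and almost surely infinitely many of them occur. Letting $z$ decrease proves (2.3). ∎

### 3.5. Proof of Theorem 2(b)

Condition (T) holds with $\beta=1$. We first show that w.h.p.

$$\min_{3<h<4}\alpha_n(h)<41a<10^{-7}<\inf_{h\notin[3/2,\,1/a]}\alpha_n(h).\tag{3.9}$$

*Proof of the upper bound.* Take the least $k$ with $N_k\ge n$. For a given pair $(i,j)$, the set of $h\in(3,4)$ with $u_{ij}\in W_0\setminus W_{k-1}$ has measure at most $2\eta/a\le2a$, because $|dh/du_{ij}|\le4/a$ on it. So, for a set of $h$ of measure at least $\frac12$, at most $4an^2$ ordered pairs with $i,j\le n$ have $u_{ij}\in W_0\setminus W_{k-1}$.

The number of such pairs is a step function of $h$ with $O(N_k^2\log N_k)$ jumps. The set just found therefore contains an interval of length $N_k^{-3}$. Choose $h$ in this interval by Lemma 5.

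For $X_i\in A$, all the $|u_{ij}|$ are less than $\frac14$. By (3.2), a point with a different label is counted only if $|u_{ij}|\le a$. Hence w.h.p. all $d_i\le9an$. Each label occurs at least $n/3-o_P(n)$ times, and at most $40an$ indices $i$ lose more than $n/10$ partners to $W_0\setminus W_{k-1}$. The other indices have $e_i\ge n/5$. Thus $\alpha_n(h)\le40a+(45a)^2<41a$.

*Proof of the lower bound.* If $h>1/a$, every window centred in $A$ contains the whole sample. Each error is then at least $\frac13-o_P(1)$, so $\alpha_n(h)\ge\frac1{18}-o_P(1)$.

Next let $h\in[h_*,1.1h_*]$, where $1/(12n)\le h_*\le3/2$, and put $m=nh_*$. Let $t_i$ be the number of $j\ne i$ with $|X_i-X_j|\le0.55h_*$. If $X_i\in A$ and $Y_i=1$, let $z_i$ be the number of $j$ with $Y_j=0$ and $0.3h_*\le|X_i-X_j|\le h_*/3$. Otherwise let $z_i=0$. Since $[0.27,0.5]\subset W$, the Cauchy–Schwarz inequality gives

$$\alpha_n(h)\ge n^{-1}\sum(z_i/t_i)^2\ge\Big(n^{-1}\sum z_i\Big)^2\Big/\Big(n^{-1}\sum t_i^2\Big).$$

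At least one of the two intervals defining $z_i$ lies in $[0,1]$. Hence

$$Ez_i\ge(n-1)h_*/540,\qquad Et_i^2\le1.1m+1.21m^2\le15m^2.$$

The sums $\sum z_i$ and $\sum t_i^2$ count pairs and triples of nearby points. Only tuples sharing an index contribute to their variances, and configurations with $v$ distinct indices contribute $O(nm^{v-1})$. The two variances are therefore $O(nm^2)$ and $O(nm^4)$. Apply Chebyshev's inequality to $O(\log n)$ values of $h_*$. This gives, uniformly on $[1/(12n),3/2]$,

$$\alpha_n(h)\ge(15\cdot540^2)^{-1}-o_P(1),\qquad\text{where }(15\cdot540^2)^{-1}>2\cdot10^{-7}.$$

Finally let $h\le1/(12n)$. At least $n/6-o_P(n)$ points of $A$ have label $1$. By the same variance bound, at most $n/12+o_P(n)$ points have a neighbour within $1/(24n)$. A point with label $1$ and an empty window has error $1$, so $\alpha_n(h)\ge\frac1{12}-o_P(1)$. This proves (3.9).

*Proof of (2.4).* By (3.9), w.h.p. $\hat h_n\in[3/2,1/a]$. Apply Lemma 3 to $\hat h_n$ truncated to this interval. It shows that $\hat r_n(x)$ differs by $o_P(1)$ from the average of $r$ over $[0,1]\cap(x+\hat h_nW)$. Now $x+\hat h_nW_0$ covers $[0,1]$, and the holes remove from it a set of measure at most $\eta/a\le\varepsilon$. As the oscillation of $r$ is at most $\frac13$, that average is within $\varepsilon/3$ of $\int_0^1r=EY$. ∎

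### 3.6. Proof of Theorem 3

We may assume $K\le1$ and $|Y|\le1$. Let $K_l$ be the centred moving average of $K$ over the length $\exp(-2^l)$. It has Lipschitz constant at most $\exp(2^l)$, and $\int|K-K_l|\le C2^{-l\gamma}$ by (2.5).

Let $l_0$ and $l_1$ be the largest integers with $2^{l_0}\le n^{\kappa/2}$ and $2^{l_1}\le n$. By Lemma 1, almost surely and uniformly on $A\times H_n$, the sums $S(K_{l_0},g;x,h)$ for $g=1$ and $g(Y)=Y$ tend to $f(x)\int K$ and $r(x)f(x)\int K$. It remains to control $S(|K-K_{l_0}|;x,\hat h_n)$. We use

$$|K-K_{l_0}|\le|K-K_{l_1}|+\sum_{l_0<l\le l_1}\varphi_l,\qquad\varphi_l=|K_l-K_{l-1}|.$$

Put $\rho=(\log n)^{-2}$. Since $\int S(\varphi;x,h)\,dx=\int\varphi$, for every $h$ we have

$$|\{x:S(|K-K_{l_1}|;x,h)>\rho\}|\le Cn^{-\gamma}/\rho.\tag{3.10}$$

Fix $l\in(l_0,l_1]$ and put $s=2^l>n^{\kappa/2}$. Take a uniform grid of $\lceil e^{3s}\rceil$ points in $H_n$. For large $n$, moving $h$ to the nearest grid point changes $S(\varphi_l;x,h)$ by at most $\rho$. For $h$ in the grid, put $m=nh$ and $G=\{x:S(\varphi_l;x,h)>\rho\}$. Cover $A$ by at most $Cn$ disjoint half-open cells of length $h$.

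If $x_1,\dots,x_q$ lie in distinct cells, the variable $\sum_p\varphi_l((x_p-X)/h)$ lies in $[0,3]$ and has mean at most $Cqhs^{-\gamma}$. Since $e^v\le1+7v$ on $[0,3]$, the exponential Markov inequality gives

$$P(x_1,\dots,x_q\in G)\le\exp(-q\rho m+Cqms^{-\gamma})\le e^{-q\rho m/2}.$$

Call a cell *heavy* if $G$ fills more than a fraction $n^{-2}$ of it. Integrate the last bound over $x_1,\dots,x_q$, and sum over the choices of cells. As $m\ge n^\kappa$, for large $n$

$$P(\text{at least $q$ cells are heavy})\le(Cn^3)^qe^{-q\rho m/2}\le e^{-q\rho m/4}.$$

For $q=\lceil16s/(\rho m)\rceil$ this is at most $e^{-4s}$, which is summable over the grid, over $l$ and over $n$. So almost surely, for large $n$, there are always fewer than $16s/(\rho m)$ heavy cells.

By (3.1), at most $Cnh$ observations lie within $h$ of a given cell. The integral of $S(\varphi_l;\cdot,h)$ over that cell is thus at most $Chs^{-\gamma}$, and $G$ meets the cell in measure at most $Chs^{-\gamma}/\rho$. Therefore

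$$|G\cap A|\le Cn^{-2}+Cs^{1-\gamma}/(n\rho^2).\tag{3.11}$$

Add (3.10) and the bounds (3.11). Almost surely, for all large $n$ and each $h\in H_n$, we have $S(|K-K_{l_0}|;x,h)\le C/\log n$ outside a subset of $A$ of measure at most

$$C(\log n)^5\big(n^{-\gamma}+n^{-2}+n^{-1-\kappa(\gamma-1)/2}\big).$$

This is summable because $\gamma>1$. Take $h=\hat h_n$ and apply the Borel–Cantelli lemma to Lebesgue measure on $A$. Almost surely, $\hat r_n(x)\to r(x)$ for almost every $x\in A$. Fubini's theorem completes the proof. ∎
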